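# Adaptive Inference in Treedepth Time on Forests and Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Acar, Ihler, Mettu and Sümer showed that a factor forest with $n$ vertices, maximum degree $k$ and domain size $d$ supports marginal queries, factor changes and edge updates in expected $O(kd^{k+2}\log n)$ time. Assuming exact unit-cost arithmetic, we replace $\log n$ by the current *treedepth* $\tau$, which is $O(\log n)$ on graphs of bounded treewidth and can be constant. For factor forests we give a deterministic algorithm with worst-case time $O((d^k+d^3)\tau)$, where $k$ bounds only the arity of the factors. For changing models of treewidth at most $w$, we give a self-adjusting algorithm with amortized time $(w+1)^{O(w)}d^{4w+5}\tau$. We also prove that exact arithmetic algorithms need $\Omega(\tau/w)$ amortized time for binary pairwise models on *every* graph of treewidth at most $w$. For fixed $w$, the self-adjusting algorithm is within a constant factor of optimal on each of these models, for long sequences of requests drawn independently from any distribution.

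## 1 Introduction

A graphical model is often edited and queried many times, as evidence arrives and dependencies are revised. The goal of *adaptive inference* is to answer each query without repeating the whole computation. Acar, Ihler, Mettu and Sümer [1] achieved this for factor forests. With $n$ vertices, maximum degree $k$ and domain size $d$, their algorithm takes expected $O(kd^{k+2}\log n)$ time per marginal query, factor change, edge insertion or edge deletion.

The factor $\log n$ is unavoidable on a Markov chain, but many large models do not resemble a chain. Consider $n/\log n$ chains of length $\log n$ attached to one shared variable. Both $\log n$ and the diameter are logarithmic here. Yet removing the shared variable and then repeatedly halving the chains takes the model apart in $O(\log\log n)$ rounds. The least number of rounds needed, when one vertex is removed from each component per round, is the *treedepth*. It is at most $1+\log_2 n$ for a forest and $O(w\log n)$ for a graph of treewidth $w$.

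In this paper we show that, for bounded treewidth, treedepth determines the cost of adaptive inference. All bounds count exact arithmetic operations, including division, at unit cost.

- **Forests (Sec. 3).** Every operation of [1] can be performed deterministically in worst-case time $O((d^k+d^3)\tau)$, where $\tau$ is the treedepth of the tree concerned. Factors have arity at most $k$, and variables may have any degree.
- **Graphs with cycles (Sec. 4).** If the treewidth stays at most $w$, then factor insertions, factor deletions and queries take amortized time $(w+1)^{O(w)}d^{4w+5}\tau$. No decomposition is supplied by the user. The algorithm also adapts to how often each variable is used.
- **Lower bounds (Sec. 5).** For the binary pairwise model on any graph of treewidth at most $w$, every exact arithmetic algorithm needs $\Omega(\tau/w)$ amortized time, even if only the evidence changes. Suppose further that a long sequence of requests is drawn independently from a distribution $p$. For fixed $w$, our second algorithm is then within a constant factor of every such algorithm, including those designed for that graph and that $p$.

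**Related Work.** Delcher et al. [13] obtained logarithmic time for changes of evidence. The algorithm of [1] was extended to graphs with cycles, given a spanning tree [2] or an elimination tree [22]. Adaptive belief propagation [18] saves work by recomputing only the messages that a query needs.

The strongest bounds we know for structural changes come from dynamic graph algorithms. For forests, top trees [3] take worst-case time $O(\log n)$, and UFO trees [14] improve this to $O(\min\{\log n,\text{diameter}\})$. Treedepth is never asymptotically larger than this minimum, and it is exponentially smaller in the example above. For treewidth $w$, Korhonen [16] maintains dynamic programs on a decomposition of width $9w+8$, with amortized overhead $2^{O(w)}\log n$. The structures of Dvořák et al. [15] and Chen et al. [10] avoid any dependence on $n$, the faster taking $2^{O(\tau^2)}$ time. For each fixed $w$, our bound improves on both $\log n$ and $2^{O(\tau^2)}$. Our dependence on $w$ alone is worse than Korhonen's. Unlike [10], our bound for graphs with cycles is amortized, and we do not compute the treedepth.

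Berendsohn and Kozma [6] extended splay trees [21] to searches in a fixed tree and proved static optimality, which gives amortized search cost $O(\tau)$. Sec. 4 proves such a guarantee for inference on changing graphs with cycles. Optimality on every individual forest has been studied for decremental minimum and sum problems [5, 7].

We borrow several techniques.

- Sec. 3 uses tree contraction [17] with maximal independent sets and an affected-region analysis, as in [4]. It handles high degrees with inverses, as in [14]. The connection between treedepth and subcubic subtrees appears in [12].
- Sec. 4 takes from Korhonen [16] the use of well-linked clusters, their behavior under torsos, and the idea of performing updates at the root. Grouping clusters by boundary comes from [15, 10]. Leaf counting and minimum-depth potentials for splaying appear in [8, 9].
- Sec. 5 is an algebraic form of the information-transfer method of Pătraşcu and Demaine [19].

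## 2 Background

**Models.** A model is a product $g=\prod_j f_j$ of real-valued *factors*, each given as a table over a set of variables called its *scope*. Each variable takes at most $d$ values, where $d\ge2$. The *marginal* at a variable is the sum of $g$ over all other variables. The *factor graph* joins each factor to the variables in its scope. The *interaction graph* joins two variables when they share a factor. Operations receive pointers to the objects they concern.

**Treedepth.** An *elimination forest* of a graph $G$ is a rooted forest $T$ on $V(G)$ in which the ends of every edge of $G$ are ancestor and descendant. Roots have depth 1. Every connected set of $G$ has a unique vertex of least depth in $T$. For a probability distribution $p$ on $V(G)$, define

$$\operatorname{td}(G)=\min_T\max_v \operatorname{depth}_T(v),\qquad \operatorname{td}(G,p)=\min_T\sum_v p(v)\operatorname{depth}_T(v).$$

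**Treewidth.** We take $w\ge1$. We write $N(X)$ for the set of vertices outside $X$ that have a neighbor in $X$. A *cut* is a partition $(L,S,R)$ of the vertices with no edge between $L$ and $R$, and its *order* is $|S|$. It is *$W$-balanced* if $L$ and $R$ each contain at most $2|W|/3$ vertices of $W$. We use two standard facts.

- **(T1)** From a tree decomposition with bags of size at most $s$, a $W$-balanced cut of order at most $s$ can be found in polynomial time, for any $W$ [11, Ch. 7].
- **(T2)** Suppose that a family of connected sets in a graph of treewidth at most $w$ has at most $\nu$ pairwise disjoint members. Then some set of at most $(w+1)\nu$ vertices meets every member.

Fact (T2) holds because the bags meeting a connected set form a subtree, and the packing and hitting numbers of a family of subtrees are equal.

**Bundles.** A *bundle* is a collection of tables with the same scope. For each assignment to the scope, it records how many tables are zero there and the product of the nonzero entries. We can add a table, remove a table, or read the pointwise product in time linear in the size of one table.

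## 3 Clustering and Updating Factor Forests

Let $F$ be a factor forest in which each factor has at most $k$ neighbors.

**Clustering Algorithm.** To *eliminate* a vertex of degree at most two, we delete it and, if it had two neighbors, join them. Put $F_0=F$. In round $i$ we choose any maximal independent set $I_i$ among the vertices of degree at most two in $F_i$, and eliminate it to obtain $F_{i+1}$.

At least half of the vertices of a forest have degree at most two. Each vertex of $I_i$ is equal or adjacent to at most three of these, so $|V(F_{i+1})|\le\frac56|V(F_i)|$. We can therefore store all the $F_i$, with doubly linked adjacency lists and pointers between consecutive levels, in $O(n)$ space.

**Lemma 1 (Height).** *A tree $T$ of $F$ disappears within $5\operatorname{td}(T)+1$ rounds.*

*Proof.* Let $s(T)$ be the largest number of vertices in a subtree of $T$ with maximum degree at most three. Deleting a vertex of such a subtree leaves at most three components. Induction on treedepth gives $s(T)<3^{\operatorname{td}(T)}$. Since $(5/4)^5>3$, it suffices to show that $s(T)\ge\frac54s(T')$ whenever one round turns a tree $T$ into a nonempty tree $T'$.

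Let $S'$ attain $s(T')$. Consider a vertex $v$ of degree at most two in $S'$; at least half of the vertices of $S'$ qualify. All edges of $T'$ at $v$ belong to $S'$, since otherwise $S'$ could be enlarged. Some neighbor of $v$ in $T$ was eliminated, since otherwise $v$ could have been added to the independent set. That neighbor is either a leaf of $T$ or subdivides an edge of $S'$.

Restore one such neighbor for every such $v$. The result is a subtree of $T$ with maximum degree at most three. Each restored vertex serves at most two vertices $v$, so at least $s(T')/4$ vertices have been added. ∎

**Labeling Algorithm.** If $v\in I_i$, its *cluster* $X_v$ is the component containing $v$ in $F[I_0\cup\dots\cup I_i]$. By induction, the edges of $F$ leaving $X_v$ correspond to the neighbors of $v$ in $F_i$. We call $X_v$ a *root*, *unary* or *binary* cluster according to whether it has zero, one or two leaving edges. The parent of a non-root cluster is the cluster of whichever of these neighbors is eliminated first. A cluster has at most two binary children. Each edge of $F_i$ created by an elimination points to the binary cluster it replaces.

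Give every edge of $F$ a private copy of its variable, constrained at the variable's vertex to equal the original. The *cluster function* $c_v$ is the product of the factors and constraints in $X_v$, summed over everything except the copies on the leaving edges. It is a scalar, a vector or a matrix, and we compute it from the children as follows.

- If $v$ is a factor, contract its table with the vectors of its unary children one at a time, at cost $O(d^k+d^{k-1}+\cdots)=O(d^k)$. Then multiply by the matrices of its binary children, at cost $O(d^3)$.
- If $v$ is a variable, keep its unary children in a bundle. Combine their product with the matrices of the binary children, at cost $O(d^3)$.

One further bundle holds the scalars of the root clusters. To replace a factor, we recompute its cluster function and those of its ancestors.

**Queries.** Define the outside function $o_v$ in the same way as $c_v$, using the complement of $X_v$. For a root, it is the product of the scalars of the other roots.

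The outside function of a child of $X_v$ is obtained from $o_v$, the vertex $v$ and the other children. This takes $O(d^k+d^3)$ time by the same contractions; a unary child of a variable is temporarily removed from its bundle. To answer a query at $x$, we compute outside functions from the root down to $X_x$. We then combine $o_x$ with the children of $X_x$, leaving $x$ unsummed.

**Dynamic Updates.** Suppose that an edge $uv$ is inserted or deleted, and a new table is supplied for its factor end. Write $F_i$ for the old levels and $F_i'$ for the new ones. The two *sides* are the trees containing $u$ and $v$ when the edge is absent.

We first *mark* $u$ and $v$. Marks persist from round to round. To *expand* a marked vertex is to mark its unmarked neighbors at the current level. Round $i$ is repaired in three steps.

1. Split $I_i$ into its unmarked part $J$ and its marked part $D$. Expand the vertices of $D$.
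2. Extend $J$ greedily by a set $D'$ of marked vertices of degree at most two in $F_i'$, keeping it independent. Put $I_i'=J\cup D'$.
3. Expand the vertices of $D'$, and eliminate $I_i'$ to obtain $F_{i+1}'$.

We stop when no marked vertex survives in either forest.

**Lemma 2 (Locality).** *Each $I_i'$ is a maximal independent set among the vertices of degree at most two in $F_i'$. Each level contains $O(1)$ marked vertices.*

*Proof.* Call a marked vertex a *gate* if it has an unmarked neighbor. We maintain three invariants.

- (a) An unmarked vertex lies in $F_i$ if and only if it lies in $F_i'$, and it has the same neighbors in both. Hence the two forests have the same gates.
- (b) Within each tree of $F_i$ or $F_i'$, the marked vertices form a connected or empty set.
- (c) Each side has at most two gates.

They hold initially. By (a), $J$ is an independent set of vertices of degree at most two in $F_i'$. Consider any other vertex of degree at most two that is still unmarked after step 1. It has a neighbor in $I_i$ and none in $D$, so it has one in $J$. Thus $I_i'$ is maximal.

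An expansion clearly preserves (a) and (b). For (c), note that the expanded vertex $x$ has degree at most two in one of the forests. If it has one unmarked neighbor, it is replaced as a gate by at most one vertex. If it has two, then by (b) it is the only marked vertex of its tree in that forest. It was therefore the only gate on its side, and it is replaced by at most two.

By independence, no vertex of $J$ becomes marked. After the expansions, no unmarked vertex belongs to or is adjacent to $D\cup D'$. The eliminations therefore preserve (a) and create no gates. They preserve (b) because the survivors of a connected set remain connected.

It remains to count. Steps 1 and 3 each expand at most four gates, so a round marks at most 16 vertices. Let $a_i$ be the number of marked vertices of $F_i$ at the start of round $i$. At least $a_i/2$ of them have at most two marked neighbors. So at least $a_i/2-4$ have degree at most two and only marked neighbors. Each of these is equal or adjacent to a marked vertex of $I_i$. Hence

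$$a_{i+1}\le a_i+16-\tfrac13\left(\tfrac12a_i-4\right),$$

and $a_i\le104$ by induction. The same count applies to $F_i'$. ∎

**Theorem 1 (Factor Forests).** *A factor forest with $n$ vertices, factor arity at most $k$ and domain size at most $d$ can be preprocessed in $O((d^k+d^3)n)$ time. Afterwards, each marginal query, factor change, edge deletion, or edge insertion that creates no cycle takes deterministic worst-case time*

$$O\big((d^k+d^3)\,\tau\big).$$

*Here $\tau$ is the treedepth of the tree concerned, taken with the updated edge present.*

*Proof.* Preprocessing computes $n$ cluster functions. Queries and factor changes follow one path of clusters, which has length $O(\tau)$ by Lemma 1.

An edge update lasts $O(\tau)$ rounds, by Lemma 1 applied to the old and new trees. By (a), only marked vertices and the edges between them change. By (b), the marked part of the next level is determined by the marked part of the current level after the expansions. We keep these parts in explicit lists and scan adjacency lists only at vertices of degree at most two. By Lemma 2, each round takes $O(1)$ time.

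Now consider a vertex $z$ that is eliminated while unmarked. Any vertex that had $z$ as a neighbor when it was eliminated, in either run, was also unmarked; otherwise its expansion would have marked $z$. By induction on the rounds, $X_z$ is the same in both runs and contains neither $u$ nor $v$. So $c_z$ is unchanged.

We therefore remove the old functions of the vertices in the sets $D$ from their bundles and child lists. We then compute and insert the functions of the vertices in the sets $D'$, in order of rounds. There are $O(\tau)$ of these. ∎

## 4 Clustering and Updating Graphs with Cycles

We now work with the interaction graph $G$, whose treewidth is promised to stay at most $w$. An operation inserts, deletes or replaces a factor with nonempty scope, or queries a marginal. It *touches* the scope of the factor or the queried variable, and hence at most $w+1$ variables. Changing an edge of the factor graph amounts to one deletion and one insertion.

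The algorithm moves touched variables to the top of a cluster hierarchy by rebuilding short paths. We first identify clusters that can be rearranged using only local information.

**Linked Sets.** Put $\beta=3w+3$. Call a graph *separable* if it has a $W$-balanced cut of order at most $w+1$ for every vertex set $W$. By (T1), $G$ is separable. Subgraphs of separable graphs are separable. A clique $W$ in a separable graph misses $L$ or $R$, so $|W|\le\frac23|W|+w+1$, that is, $|W|\le\beta$.

The next lemma is the recursion of Robertson and Seymour [20].

**Lemma 3 (Decomposition).** *Given a separable graph $H$ and a set $B$ of at most $\beta$ vertices, we can find in time $2^{O(w)}|V(H)|^{O(1)}$ a tree decomposition with bags of size at most $4w+5$, one of which contains $B$.*

*Proof.* If $|V(H)|\le3w+4$, use one bag. Otherwise pad $B$ to a set $W$ of size $3w+4$. Find a $W$-balanced cut $(L,S,R)$ of order at most $w+1$ by running a minimum-cut computation for each of its possible restrictions to $W$. Make $W\cup S$ a bag. Recurse on $H[L\cup S]$ with the set $(W\cap L)\cup S$, which has size at most $(2w+2)+(w+1)=\beta$, and likewise on the other side. Each call that recurses uses up a vertex outside its given set, so there are $O(|V(H)|)$ calls. ∎

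For a vertex set $X$ in any graph $G$, let $G_X$ be the graph on $X\cup N(X)$ formed by the edges with an end in $X$. A *split* of $X$ is a cut $(L,S,R)$ of $G_X$ with

$$|S\cap X|<\min\{|L\cap N(X)|,\ |R\cap N(X)|\}.$$

**Definition 4.1.** *A set is **linked** if it has no split. A **packet** is a nonempty linked set $X$ that has at most $2\beta$ components, each with neighborhood exactly $N(X)$.*

Let $\mathcal C$ be a family of pairwise disjoint, nonadjacent sets. Its *torso* $H$ is obtained from $G$ by deleting every $C\in\mathcal C$ and making each $N(C)$ a clique. For $Y\subseteq V(H)$, let $\widehat Y$ be the union of $Y$ and the members of $\mathcal C$ adjacent to $Y$. Then $N_G(\widehat Y)=N_H(Y)$. If $Y$ and $Y'$ are disjoint and nonadjacent in $H$, then so are $\widehat Y$ and $\widehat{Y'}$ in $G$.

**Lemma 4 (Torsos).** *Let $G$ be any separable graph, and suppose that the members of $\mathcal C$ are linked.*

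1. *The torso $H$ is separable. In particular, every linked set has at most $\beta$ neighbors.*
2. *If $Y$ is linked in $H$, then $\widehat Y$ is linked in $G$.*
3. *If the members are packets, then the components of $\widehat Y$ are the sets $\widehat Q$, where $Q$ is a component of $H[Y]$. Hence $\widehat Y$ is a packet whenever $Y$ is.*

*Proof.* Take a cut $(L,S,R)$ of $G$. For each $C\in\mathcal C$, the smaller of $L\cap N(C)$ and $R\cap N(C)$ has at most $|S\cap C|$ vertices. Move all these smaller sets into the separator, and delete the members of $\mathcal C$. No clique $N(C)$ now meets both sides. We obtain a cut $(L',S',R')$ of $H$ with

$$L'\subseteq L,\qquad R'\subseteq R,\qquad |S'|\le|S|.$$

This proves that $H$ is separable. The neighborhood of a linked set $C$ is a clique in the torso of $\{C\}$, which completes part 1.

For part 2, let $(L,S,R)$ be a split of $\widehat Y$, and put $N=N_H(Y)$. Apply the same transformation inside $G_{\widehat Y}$, using the members contained in $\widehat Y$. The resulting torso contains $H_Y$ as a spanning subgraph, so we obtain a cut of $H_Y$. If $t$ vertices of $N$ were moved into the separator, then

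$$|S'\cap Y|\le|S\cap\widehat Y|-t<\min\{|L\cap N|,|R\cap N|\}-t\le\min\{|L'\cap N|,|R'\cap N|\}.$$

This is a split of $Y$, a contradiction.

For part 3, every component of a packet $C$ is adjacent to all of $N(C)$. So each $\widehat Q$ is connected, and distinct sets $\widehat Q$ are nonadjacent. ∎

**Lemma 5 (Partition into Packets).** *Let $H$ be separable and $|N_H(Y)|\le b$. In time $2^{O(b)}|V(H)|^{O(1)}$ we can delete at most $9^b\,b!$ vertices of $Y$ and partition the rest into pairwise nonadjacent packets.*

*Proof.* Group the components of $H[Y]$ into classes by their neighborhoods. Consider the union $Y'$ of one class, and let $j=|N(Y')|$. We search for a split of $Y'$ with $3^j$ minimum-cut computations.

Suppose that there is none. Then $j\le\beta$ by Lemma 4. If $Y'$ has at most $2\beta$ components, it is a packet. Otherwise divide its components into groups of between $\beta$ and $2\beta$. Each group is linked. Indeed, a split would remove fewer than $\beta$ of its vertices, and an untouched component would join $L$ to $R$.

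Suppose that there is a split $(L,S,R)$. Delete $S\cap Y'$, and recurse on $L\cap Y'$ and $R\cap Y'$. The neighborhood of $L\cap Y'$ lies in $(N(Y')\setminus R)\cup(S\cap Y')$, so it has fewer than $j$ vertices. The same holds for $R\cap Y'$.

The recursion has depth at most $b$, and the sets at each depth are disjoint. This gives the running time. The number $f(b)$ of deleted vertices satisfies $f(0)=0$ and, by induction,

$$f(b)\le\sum_{j=1}^b\binom bj\big(j+2f(j-1)\big)\le\sum_{j=1}^b\binom bj\,3\cdot9^{j-1}j!\le3e\cdot9^{b-1}b!\le9^b\,b!.\qquad∎$$

**The Cluster Forest.** Put $K=4\beta+2\cdot9^{5\beta}(5\beta)!$ and $\ell=K^3$. Both are $(w+1)^{O(w)}$. We maintain a family of packets, called *clusters*, any two of which are nested or disjoint. The *owner* of a vertex is the smallest cluster containing it, and $\operatorname{own}(X)$ is the set of vertices owned by $X$. We require the following.

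- **(C1)** The maximal clusters, called *roots*, are the components of $G$. Disjoint clusters are nonadjacent.
- **(C2)** The set $\operatorname{own}(X)$ has at most $K$ vertices and meets every component of $X$.

The cluster function $c_X$ is the product of the factors whose scopes meet $X$, summed over $X$. Its scope is $N(X)$.

An *item* is a factor or the function of a non-root cluster. By (C1), the clusters meeting the scope of an item form a chain. We call the smallest one the *home* of the item. By (C2), the home of $c_X$ is the parent of $X$. An item with home $X$ has its scope in $\operatorname{own}(X)\cup N(X)$, and

$$c_X=\sum_{\operatorname{own}(X)}\ \prod_{\text{items }\psi\text{ with home }X}\psi.\tag{1}$$

The home of an item depends only on its scope. We therefore keep one bundle for each scope in use, and bundles never need to be merged or divided. Items point to their bundles, bundles to their homes, and vertices to their owners. A cluster stores $\operatorname{own}(X)$, $N(X)$, $c_X$ and its list of bundles. One further bundle holds the scalars of the roots.

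**Rebuilding a Path.** Let $X_1\subset\dots\subset X_q=X$ be a path of at most $\ell$ clusters, each a child of the next. Let $Z$ be the set of vertices they own, so that $q\le|Z|\le\ell K$. Let $\mathcal C$ be the family of their children that are not on the path. We are given a set $P\subseteq Z$ of at most $w+1$ *pinned* vertices, which $X$ must own afterwards.

Remove the functions of $X_1,\dots,X_{q-1}$ from their bundles, and discard empty bundles. Form a graph $H$ on $Z\cup N(X)$ by placing a clique on the scope of each remaining bundle whose home is on the path.

This graph is a subgraph of the torso of $\mathcal C$, so it is separable. It contains every torso edge with an end in $Z$. To see this, note that a factor meeting $Z$ either has its home on the path, or meets some $C\in\mathcal C$ and has the rest of its scope in $N(C)$. Thus Lemma 4 applies to subsets of $Z$ as computed in $H$. Also $\widehat Z=X$, because every member of $\mathcal C$ is adjacent to $Z$.

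We call the following procedure with arguments $(Z,P)$. Its first argument always has at most $\beta$ neighbors and at most $2\beta$ components in $H$.

> **Build$(Y,P)$.**
> 1. Using Lemma 3 and (T1), find a $Y$-balanced cut $(L,S,R)$ of $H[Y]$ of order at most $4w+5$.
> 2. Let $S_0$ consist of $S$, $P$ and one vertex from each component of $H[Y]$. Then $|S_0|\le4\beta$.
> 3. Apply Lemma 5 to $L\setminus S_0$ and to $R\setminus S_0$. Each has at most $5\beta$ neighbors.
> 4. Create the cluster $\widehat Y$, owning $S_0$ and the vertices deleted in step 3.
> 5. Call Build$(Y',\emptyset)$ for every packet $Y'$ found in step 3.

The new clusters replace $X_1,\dots,X_q$, and the largest of them is again $X$. By Lemma 4 and the remarks before it, they are packets and (C1) is preserved. Steps 2–4 give (C2).

We redirect the bundles of the old path to their new homes, without visiting the individual members of $\mathcal C$. We then evaluate (1) at the new clusters from the bottom up. The bundle scopes at a cluster form a subgraph of the torso of its children. So Lemma 3, with $B$ the neighborhood of the cluster, lets us evaluate (1) by variable elimination on tables of size at most $d^{4w+5}$.

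Each new function below $X$ is added to the bundle for its scope. That scope meets $Z$ and lies in $Z\cup N(X)$, so the bundle is among those just examined if it already exists. The function $c_X$ does not change.

Distinct bundles give distinct cliques of $H$, and by Lemma 3 there are at most $2^{O(w)}|V(H)|$ cliques. A rebuild therefore takes time

$$\Gamma=(w+1)^{O(w)}d^{4w+5}.$$

**Queries and Dynamic Updates.** An operation touching a set $P$ first *exposes* each $v\in P$ in turn. While the owner of $v$ is not a root, we rebuild the path of $\ell$ clusters going up from that owner, or the path to the root if it is shorter. We pin $P\cap Z$ in each rebuild. At the end, roots own all of $P$.

For a query at $v$, we evaluate (1) at its root, leaving $v$ unsummed, and multiply by the scalars of the other roots.

For an update, we change the bundle with scope $P$. No non-root cluster $C$ meets $P$, so every such graph $G_C$ is unchanged. Let $Z$ be the set of vertices owned by the at most $w+1$ roots meeting $P$, and let $\mathcal C$ be the family of their children. We form $H$ from the updated bundles and call Build$(Y,\emptyset)$ on each component $Y$ of $H$. By Lemma 4, the sets $\widehat Y$ are the new components of $G$. We recompute the functions as above and update the bundle of roots.

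In both cases, this final step takes $O(\Gamma)$ time.

**Analysis.** A *rank* assigns an integer $\rho(X)$ to every nonempty connected set, depending only on the labeled graph $G[X]$. It must satisfy two conditions for connected sets.

- **(R1)** If $X\subseteq Y$, then $\rho(X)\le\rho(Y)$.
- **(R2)** If $X,X'\subseteq Y$ are disjoint, then $\rho(Y)>\min\{\rho(X),\rho(X')\}$.

The rank of a cluster is the largest rank of its components. The algorithm never computes ranks, so the next lemma holds for all of them at once.

**Lemma 6 (Access).** *Let $\Phi=\sum_v\rho(\text{owner of }v)$. Consider an operation touching $P$. Let $h$ be the largest rank of a component of $G$ meeting $P$, before or after the operation, minus $\min_{v\in P}\rho(\{v\})$. Then the number of rebuilds plus the change in $\Phi$ is $O(w\ell K(1+h))$.*

*Proof.* Consider one rebuild of a path $X_1\subset\dots\subset X_q=X$, and put $\Delta=\rho(X)-\rho(X_1)$. Only the vertices of $Z$ change owners. Their old owners have rank at least $\rho(X_1)$, and their new owners have rank at most $\rho(X)$. So $\Phi$ increases by at most $\ell K\Delta$.

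We claim that the increase is at most $\ell K\Delta-1$ when $q=\ell$. The recursion tree of Build has at most $1+\log_{3/2}(\ell K)$ levels, and each of its nodes owns at most $K$ vertices. Since $|Z|\ge\ell$, its number of leaves is at least

$$\frac{\ell}{K\,(1+\log_{3/2}(\ell K))}=\frac{K^2}{1+4\log_{3/2}K}>2\beta.$$

These leaves are disjoint clusters. By (R2), a component of $X$ cannot contain two disjoint connected sets of rank $\rho(X)$. As $X$ has at most $2\beta$ components, some leaf has rank at most $\rho(X)-1$. That leaf owns a vertex of $Z$, which proves the claim.

While $v$ is being exposed, each path starts at the cluster where the previous one ended. The values $\Delta$ therefore sum to at most $h$. Only the last path can have fewer than $\ell$ clusters. So exposing $v$ contributes at most $1+\ell Kh$ to the quantity in the lemma.

The final step of an update affects the terms of $\Phi$ for at most $(w+1)K$ vertices, and increases each by at most $h$. ∎

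**Theorem 2 (Bounded Treewidth).** *Start with $n$ variables and no factors. Consider any sequence of operations during which the interaction graph has treewidth at most $w$, and let operation $t$ touch $P_t$. The deterministic algorithm above takes total time*

$$O(n)+(w+1)^{O(w)}d^{4w+5}\sum_t\tau_t$$

*for each of the following choices of the numbers $\tau_t$.*

1. *$\tau_t$ is the largest treedepth of a component meeting $P_t$, just before or just after operation $t$.*
2. *$\tau_t=\max_{v\in P_t}\operatorname{depth}_T(v)$, where $T$ is any common elimination forest of the graphs in the sequence.*

*Proof.* Initially every cluster is a single vertex. By (R1), $\Phi$ starts at its least possible value. It therefore suffices to sum Lemma 6 for a suitable rank.

For part 1, take $\rho(X)=\operatorname{td}(G[X])$. Condition (R1) is clear. For (R2), the root of an optimal elimination tree of $G[Y]$ misses $X$ or $X'$, and that set then has smaller treedepth than $Y$.

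For part 2, take $\rho(X)=-\min_{v\in X}\operatorname{depth}_T(v)$. Again (R1) is clear. Condition (R2) holds because $Y$ has a unique vertex of least depth.

In both cases, $1+h\le\tau_t$. ∎

## 5 Lower Bounds

We now show that the dependence on the graph in Theorems 1 and 2 is optimal, even when the structure never changes.

**The Setting.** For a graph $G$, let $M(G)$ be the following model on binary variables. Each edge $e$ has a factor equal to 1 if its ends agree and to $a_e$ otherwise. Each vertex $v$ has an evidence factor $(1,\theta_v)$. A *visit* to $v$ asks for $\Pr(x_v=1)$ and then replaces $\theta_v$ by a new value. We choose all initial parameters and all new values to be positive and algebraically independent over $\mathbb Q$.

In an *arithmetic algorithm*, every number held is a rational constant, an input already received, or the sum, difference, product or quotient of two numbers already held. Answers must be exact. The *cost* is the number of visits plus the number of arithmetic operations after preprocessing. Preprocessing, comparisons, addressing and randomness are free. The algorithm may know $G$ and even the whole sequence of visited vertices in advance. The algorithms of [1] and of this paper are arithmetic, since normalizing a binary marginal takes two further operations.

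A number is *born* during the visit in which it is received or computed. It is *used* when it is an operand or an answer.

**Lemma 7 (Transfer).** *Let $A$ and $B$ be consecutive intervals of visits. Suppose that $r$ disjoint connected sets $Q_1,\dots,Q_r$ are each visited during both $A$ and $B$. Then at least $r$ numbers born in $A$ are used in $B$.*

*Proof.* Let the last visit to $Q_i$ in $A$ write the value $z_i$ at $u_i$. Let the first visit to $Q_i$ in $B$ return the answer $y_i$ at $v_i$. When this answer is given, $u_i$ still holds $z_i$.

Let $\mathbb K$ be the field generated over $\mathbb Q$ by all inputs other than $z_1,\dots,z_r$. It contains every number born before $A$ and every input received in $B$. Let $U$ be the set of numbers born in $A$ and used in $B$. By induction on the computation in $B$, every $y_i$ lies in $\mathbb K(U)$. It now suffices to show that $y_1,\dots,y_r$ are algebraically independent over $\mathbb K$, since this forces $|U|\ge r$.

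The inputs are algebraically independent, so we may treat them as indeterminates and the $y_i$ as rational functions. Choose a path from $u_i$ to $v_i$ inside each $Q_i$, possibly a single vertex. Set $a_e=0$ on these paths and $a_e=1$ elsewhere. Then $y_i=\pi_i/(1+\pi_i)$, where $\pi_i$ is the product of the evidence values on path $i$ at the time of the query. This product contains $z_i$ once and contains no other $z_j$.

When all evidence values equal 1, the partition functions are positive and the matrix $(\partial y_i/\partial z_j)$ is one quarter of the identity. Its determinant is therefore a nonzero rational function. Algebraic independence follows from the Jacobian criterion. ∎

**Theorem 3 (Lower Bounds).** *Let $G$ be any graph with $n\ge2$ vertices and treewidth at most $w$, and let $m\ge n$ be a power of two. Draw $m$ visits independently from any distribution $p$. Then every arithmetic algorithm for $M(G)$ has expected cost at least*

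$$\frac{m\operatorname{td}(G,p)}{25(w+1)}.$$

*For a suitable $p$ depending only on $G$, the expected cost is at least $m\operatorname{td}(G)/(13(w+1))$.*

*Proof.* Write $m=2^a$, and let $\kappa\ge1$ be the expected cost per visit. Let $\nu_j$ be the largest number of disjoint connected sets that each have probability at least $2^{-j}$. Put

$$\Lambda=\sum_{j=0}^{a-1}2^{-j}\nu_j.$$

*Bounding the cost by $\Lambda$.* Build a complete binary tree over the visits. It has $m/2^{j+1}$ pairs of sibling intervals of length $2^j$. A set of probability at least $2^{-j}$ is visited in both intervals of such a pair with probability at least $(1-1/e)^2>1/3$. By Lemma 7, the pair accounts for at least $\nu_j/3$ uses in expectation.

A use is counted by at most one pair, namely the pair at the lowest common ancestor of its birth time and its use time. The number of uses is at most twice the cost. Hence $\kappa\ge\Lambda/12$.

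*Building an elimination forest.* For each $j<a$, fact (T2) gives a set $S_j$ of at most $(w+1)\nu_j$ vertices that meets every connected set of probability at least $2^{-j}$. Order the vertices by the first $S_j$ that contains them, placing the remaining vertices last. Build $T$ by making the earliest vertex of each component its root, deleting that vertex, and recursing.

The set $T_v$ of descendants of $v$, including $v$, is connected in $G$ and contains no vertex earlier than $v$. If $v$ first appears in $S_j$ with $j\ge1$, then $T_v$ misses $S_{j-1}$, so $p(T_v)\le2^{1-j}$. This bound is trivial for $j=0$. Likewise $p(T_v)\le2/m$ for each remaining vertex. Therefore

$$\operatorname{td}(G,p)\le\sum_vp(v)\operatorname{depth}_T(v)=\sum_vp(T_v)\le2(w+1)\Lambda+2\le25(w+1)\kappa.$$

*Choosing a hard distribution.* For connected sets $X$, define $\sigma(X)\ge0$ by the following rule: $\sigma(X)\ge r+1$ if and only if $X$ contains two disjoint connected sets with $\sigma\ge r$. If $\sigma(X)=0$, then $X$ is a single vertex. If $\sigma(X)=r$, then its connected subsets with $\sigma=r$ pairwise intersect, so by (T2) some set of at most $w+1$ vertices meets them all. Deleting these vertices and using induction gives $\operatorname{td}(G)\le(w+1)s+1$, where $s$ is the largest value of $\sigma$.

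Unfolding the definition gives a binary hierarchy with $2^j$ disjoint connected sets at each level $j\le s$. Let $p$ be uniform on one vertex from each of the $2^s$ lowest sets. Then $\nu_j\ge2^j$ for $j\le s$. Also $s\le a$, because $2^s\le n$. Thus $\Lambda\ge s$, and

$$\operatorname{td}(G)\le12(w+1)\kappa+1\le13(w+1)\kappa.\qquad∎$$

**Corollary 1 (Optimality).** *Fix $w$, and let $G$ have treewidth at most $w$. Consider arithmetic algorithms for $M(G)$ as the number of visits tends to infinity.*

1. *The optimal amortized cost per visit on worst-case sequences is $\Theta(\operatorname{td}(G))$.*
2. *For independent visits from any distribution $p$, the optimal expected cost per visit is $\Theta(\operatorname{td}(G,p))$.*

*The constants depend only on $w$. The algorithm of Theorem 2 attains both bounds without knowing $p$. If $G$ is a forest, the algorithm of Theorem 1 attains the first bound on every single visit.*

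*Proof.* For the lower bounds, apply Theorem 3 to the longest prefix whose length is a power of two. For the upper bounds, use the two parts of Theorem 2, with $T$ attaining $\operatorname{td}(G,p)$ in the second. The cost charged to building $M(G)$ does not depend on the number of visits.

Finally, the factor graph of $M(G)$ has treedepth at most $\operatorname{td}(G)+1$. This follows by placing each factor below the deepest variable of its scope. ∎

## 6 Conclusion

We have replaced the logarithm in adaptive inference by treedepth, in the worst case for factor forests and in the amortized sense for bounded treewidth. For exact arithmetic algorithms on binary pairwise models of fixed treewidth, this bound is tight on every graph. Its weighted form is tight for every distribution of independent visits.

Three questions remain. Can the treedepth bound for graphs with cycles be made worst-case? Can the factor $(w+1)^{O(w)}$ be reduced to $2^{O(w)}$? Do the lower bounds persist on every graph when marginals are needed only to finite precision?
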